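# Information-directed sampling is optimal up to a constant factor in switching environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-directed sampling (IDS) is usually analysed by bounding its regret in terms of an information ratio and an entropy. Hirling, Nicoletti and Celani proved such a bound for discounted bandits with a fixed hidden state. We replace its right-hand side by a constant multiple of the optimal Bayesian regret, and we let the state follow a Markov chain. For their two-coin problems the factor is 2. For general two-state problems, ordinary IDS achieves a factor independent of the rewards and the number of actions, even under bounded feedback of the actions on the environment. For any number of distinguishable states with unique best actions, a version of IDS that explores in short sweeps achieves a factor independent of the transition matrix. This last bound has an additive term, exponentially small in the inverse switching probability, which is needed only for fast switching or exponentially long horizons. All the results hold for every prior and every discount factor.

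## I. Introduction

> "You could not step twice into the same river." ―Heraclitus, in Plato's *Cratylus*

In a changing world, knowledge has to be renewed. How often should an agent check that its favourite option is still the best one? Must it plan these checks ahead, or can it decide from its present uncertainty alone?

Information-directed sampling, introduced by Russo and Van Roy [1], takes the second route. At each step it minimizes a ratio between immediate regret and information. Hirling, Nicoletti and Celani [2] studied this rule with a discount factor $\gamma$, using the generalized ratio of Lattimore and György [3]. Their main theorem states that, for a fixed hidden state, any policy $\pi$ satisfies

$$
\mathcal R(\pi,b)\le\Big(\frac{\Psi_\alpha(\pi)}{1-\gamma}\Big)^{\alpha}H(b)^{1-\alpha}. \tag{1}
$$

Here $H(b)$ is the entropy of the prior and $\Psi_\alpha(\pi)$ is the largest information ratio of the policy. They also observed numerically that, on two-coin problems, the regret of IDS has the same order as the optimal regret $\mathcal R^*$. Equation (1) cannot explain this observation. As we show below, with one fair coin its right-hand side is at least of order $(1-\gamma)^{-1/2}$, while $\mathcal R^*$ grows logarithmically.

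In this paper we prove bounds of the form

$$
\mathcal R(\mathrm{IDS},b)\le C\,\mathcal R^*(b). \tag{2}
$$

Up to its constant, (2) implies (1) optimized over both the policy and $\alpha$, and no bound can be smaller. We prove (2) in the two settings that Ref. [2] proposes for further study: a state that changes, and a state that responds to the agent's actions.

Earlier guarantees for changing environments are expressed through the entropy of the sequence of best actions [4, 5] or the number of switches [6]. They do not compare the policy with the optimal one on each problem. For some restless bandits a constant fraction of the optimal *reward* can be guaranteed [7], but this does not control the regret when it is small. For fixed linear bandits, a frequentist version of IDS is asymptotically optimal [8].

The closest results to (2) concern Thompson sampling. It makes at most twice as many mistakes as the optimal policy, as proved by Guha and Munagala for two arms [9] and by Sellke and Valiant for any number of independent arms [10]. We share with that work the use of a one-step comparison with the Bellman equation. Those results require that an arm stay unchanged while it is not played, so that a postponed observation loses none of its value. The main difficulty here is that this is no longer true.

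## II. Partially observable Markov decision processes with a switching state

### A. Bandits in a changing environment

There are $n\ge2$ hidden states, $K\ge2$ actions and finitely many observations. In state $s$, action $a$ has mean reward $r(s,a)$ and produces an observation $y$ with probability $p(y|s,a)$. The state then moves to $s'$ with probability $T_a(s,s')$, independently of $y$. For Bernoulli coins, $y\in\{0,1\}$ is the reward itself.

The agent knows the model and sees only its actions and observations. There is *no feedback* if $T_a=T$ for all $a$. We write

$$
\varepsilon=1-\gamma\in(0,1],\qquad \lambda=\max_{s,a}\,[1-T_a(s,s)].
$$

The fixed state of Ref. [2] corresponds to $\lambda=0$.

### B. Bayesian updates

A belief $b$ is a probability row vector. We also use unnormalized nonnegative vectors, of mass $|b|=\sum_s b(s)$, and extend functions of the belief by $F(tb)=tF(b)$. A concave function is then superadditive: $F(b+b')\ge F(b)+F(b')$.

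Let $D_{ay}$ be the diagonal matrix with entries $p(y|s,a)$. The discounted expectation of $F$ after action $a$ is

$$
\mathsf P_aF(b)=\gamma\sum_yF(bD_{ay}T_a).
$$

A subscript $\pi$ will denote an average over the action.

We compare beliefs through Hilbert's projective distance,

$$
d(b,b')=\inf\{\log(t/t'):\ t'b\le b'\le tb,\ \ t,t'>0\}.
$$

It is unchanged by rescaling and satisfies the triangle inequality. Directly from the definition, it does not increase when both vectors are multiplied by the same nonnegative matrix. This classical fact [11] is also used in the theory of filter stability [12]. For two states, $d$ is the absolute difference of the log-odds.

### C. Regret and the Bellman optimality equation

Regret is measured against the fully observable Markov decision process. With the gaps $\Delta(s,a)=V^*_{\rm MDP}(s)-Q^*_{\rm MDP}(s,a)\ge0$, a telescoping sum gives

$$
\mathcal R(\pi,b)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\Delta(s_t,a_t).
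$$

Without feedback, $\Delta(s,a)=\max_{a'}r(s,a')-r(s,a)$. Put $\Delta_a(b)=\sum_sb(s)\Delta(s,a)$. The optimal regret is an infimum of uniformly bounded linear functions, so it is concave and Lipschitz. It satisfies

$$
\mathcal R^*=\min_a\,[\Delta_a+\mathsf P_a\mathcal R^*]. \tag{3}
$$

Telescoping also shows that, for a bounded $U\ge0$ on a set of beliefs closed under updating,

$$
\Delta_\pi\le U-\mathsf P_\pi U\quad\Longrightarrow\quad\mathcal R(\pi,\cdot)\le U. \tag{4}
$$

## III. Information directed sampling

Let $I_a(b)\ge0$ be a measure of the information given by action $a$, and let $0<\alpha<1$. The policy IDS($\alpha$) draws its action from a distribution minimizing

$$
\frac{\Delta_\pi(b)^{1/\alpha}}{I_\pi(b)^{1/\alpha-1}}. \tag{5}
$$

If some $\Delta_a$ is zero, or all the $I_a$ are zero, it plays a greedy action, that is, one minimizing $\Delta_a$. We speak of *ordinary IDS* when $I_a$ is the mutual information between the current state and the observation. Reference [2] replaces this mutual information by $\Theta_a=\varepsilon H+\gamma I_a$. The supremum over beliefs of the resulting ratio is the quantity $\Psi_\alpha$ in (1).

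Our two-state results use the first-order condition for the minimum in (5), in the following form. Let $A_\alpha=\max\{1/\alpha,1/(1-\alpha)\}$.

**Lemma III.1.** *Fix a belief and numbers $w,z\ge0$. If some action satisfies $\Delta_a\le w+zI_a$, then the IDS($\alpha$) distribution satisfies $\Delta_\pi\le A_\alpha(w+zI_\pi)$.*

One can read $w$ as a price of time and $z$ as a price of information. IDS competes at all such prices without knowing them, so we may take them from the Bellman equation.

The next statement shows why a new bound is needed, and why the information measure must change for larger state spaces. Both statements are proved in Appendix A.

**Proposition III.2.** *In each of the following problems, with the uniform prior, $\mathcal R^*=O(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

1. *One coin is fair, and the other has a fixed winning probability $\theta$ or $1-\theta$, where $1/2<\theta<1$. Here the right-hand side of (1) is at least $c(\theta)\,\varepsilon^{-1/2}$ for every policy and every $\alpha$, with $c(\theta)>0$.*
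2. *A problem with two coins, four states and $\lambda=\varepsilon$, given in Appendix A. Here IDS($\alpha$) has regret at least $c\,\varepsilon^{-1/2}$ for every $\alpha$, with $c>0$, whether it uses the mutual information or $\Theta$.*

## IV. Two coins

We start with two states, labelled $0$ and $1$, and no feedback. Let $\lambda_s$ be the probability of leaving state $s$.

Suppose that there are two actions, $+$ and $-$, and that an observation of $-$ can be simulated from an observation of $+$ without knowing the state. In other words, $+$ is more informative in Blackwell's sense [13]. This covers the whole $(\theta_-,\theta_+)$ family of Ref. [2], because the less biased coin can be simulated by randomly flipping the outcome of the more biased one.

We count only the extra information, by setting $I_+=1$ and $I_-=0$. When the coin $-$ is fair, this is exactly ordinary IDS.

**Theorem IV.1.** *If $\lambda_0+\lambda_1\le1$, then for every prior and every discount factor*

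$$
\mathcal R(\mathrm{IDS}(\alpha),b)\le A_\alpha\,\mathcal R^*(b).
$$

*In particular, the regret of IDS($1/2$) is at most twice the optimal regret.*

The factor 2 is attained: at $\gamma=0$, IDS($1/2$) has regret exactly $2\Delta_-$ whenever $\Delta_+\ge2\Delta_-$. For a fixed state the theorem is close to the two-arm result of Ref. [9], and it proves that ordinary IDS has logarithmic regret with one fair coin.

The extension to a switching state rests on the inequality $\gamma\mathcal R^*(bT)\le\mathcal R^*(b)$, proved in Appendix B. With two states, a round in which the agent neither pays nor observes never hurts, even though its knowledge decays.

## V. Two states with feedback

We now allow any number of actions, with no order among them, and let the probability $\lambda_s(a)$ of leaving state $s$ depend on the action.

**Theorem V.1.** *Consider a two-state problem with $p(y|s,a)\ge\eta>0$. Suppose that, for some $M\ge1$ and $\lambda_0,\lambda_1\in[0,1/4]$,*

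$$
\lambda_s/M\le\lambda_s(a)\le\lambda_s\qquad\text{for all }s,a.
$$

*Then ordinary IDS satisfies, for every prior and every discount factor,*

$$
\mathcal R(\mathrm{IDS}(\alpha),b)\le A_\alpha\,C(\eta,M)\,\mathcal R^*(b).
$$

The constant does not depend on the rewards, the number of actions or the switching rates. It also stays bounded as the two states become arbitrarily hard to distinguish. Thus, with two states and bounded feedback, the mutual information is already an adequate measure.

The proof, in Appendix B, uses the curvature of $\mathcal R^*$ as the price of information. This curvature may be concentrated at kinks, so we first spread it over a bounded range of log-odds.

## VI. Any number of states

### A. IDS with sweeps

We return to problems without feedback. In view of Proposition III.2, we again give no credit for the information that the greedy action supplies.

Let $g$ be a greedy action, let $u=\Delta_g(b)$, and let $\bar\Delta=K^{-1}\sum_a\Delta_a(b)$. We apply IDS($1/2$) to two options: the greedy action, with information $0$, and uniform exploration, with information $1$. Minimizing $[(1-q)u+q\bar\Delta]^2/q$ gives the exploration probability

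$$
q=\min\Big\{1,\frac{u}{\bar\Delta-u}\Big\}. \tag{6}
$$

The policy $\mathrm{IDS}_k$ plays $g$ once with probability $1-q$. With probability $q$ it performs a *sweep*: it cycles through all the actions for $k$ steps, where $k$ is a multiple of $K$. It then decides again.

The policy does not use $\gamma$, and it uses $T$ only to update its belief. Balancing the cost of waiting against the cost of an intervention is familiar from online algorithms [14].

### B. Comparison with the optimal policy

**Theorem VI.1.** *Suppose that all observation probabilities are positive, that each state has a unique best action, and that any two states differ in the observation law of some action. There exist $k$ and $c,C>0$, depending only on $p$ and $r$, such that for every transition matrix $T$, every prior and every discount factor,*

$$
\mathcal R(\mathrm{IDS}_k,b)\le C\left[\mathcal R^*(b)+\frac{e^{-c/\lambda}}{1-\gamma}\right], \tag{7}
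$$

*where $e^{-c/0}=0$. If $\lambda\le c$, the second term can be omitted in each of the following cases:*

*(a) the effective horizon $1/(1-\gamma)$ is at most $e^{c/\lambda}$;*

*(b) every state can be reached from every other through transitions of probability at least $e^{-c/(n\lambda)}$.*

The chain in (7) may be reducible and may have many different time scales. The prior may give arbitrarily small weight to some states. In all these regimes the comparison is made without computing $\mathcal R^*$.

The proof, in Appendix C, introduces an auxiliary agent who can buy any signal about the state. The price is proportional to the Hilbert distance by which the signal moves the belief. Bounding an optimum by supplying extra information is a standard device [15]. This particular price does not increase when a purchase is postponed, whatever the dynamics. We show that at each belief either the auxiliary agent has an immediate regret comparable to ours, or a sweep replaces a substantial part of its purchase.

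## VII. Discussion

We have replaced the bound (1) by a direct comparison with the optimal policy, and extended it to a moving state. In the problems considered, planning future observations improves the regret by at most a constant factor, apart from the additive term in (7).

Only the constant in Theorem IV.1 is shown to be attained. The constant in Theorem VI.1 is exponential in the sweep length in our proof, and it depends on the reward gaps and on the separation between states. We do not know whether the additive term can always be removed for slow chains. Feedback and ties between best actions are treated here only for two states.

## Appendix A: The information ratio

*Proof of Lemma III.1.* The cases where IDS is greedy by convention are immediate. Otherwise, differentiate the logarithm of (5) at its minimizer, in the direction of action $a$. This gives

$$
\Delta_a\ge\alpha\Delta_\pi+(1-\alpha)\frac{\Delta_\pi}{I_\pi}I_a.
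$$

If both $\alpha\Delta_\pi>w$ and $(1-\alpha)\Delta_\pi>zI_\pi$, then $\Delta_a>w+zI_a$, a contradiction. ∎

*Proof of Proposition III.2.* In the first problem, let $x$ be the probability that the biased coin is better. Take $x=\sqrt\varepsilon\le1/4$, and let the policy play that coin with probability $q$. With constants depending only on $\theta$,

$$
\Delta_\pi\asymp x+q,\qquad\Theta_\pi\lesssim\varepsilon+qx\lesssim\sqrt\varepsilon\,\Delta_\pi.
$$

The right-hand side of (1) is therefore at least a constant times

$$
\varepsilon^{-\alpha}\Delta_\pi\Theta_\pi^{\alpha-1}\gtrsim\varepsilon^{-(1+\alpha)/2}\Delta_\pi^\alpha\gtrsim\varepsilon^{-1/2}.
$$

In the second problem the state is $(i,j)\in\{0,1\}^2$. The bit $i$ flips with probability $\lambda$, and $j$ is fixed. Coin 1 wins with probability $0.4+0.2i$, and coin 2 with probability $0.2+0.6j$. The belief remains a product, with $\mathbb P(i=1)\in[\lambda,1-\lambda]$. Writing $x=\mathbb P(j=1)$, we have

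$$
I_1\gtrsim\lambda,\qquad I_2\lesssim x,\qquad\Delta_1\asymp x,\qquad\Delta_2\asymp1-x.
$$

For small $x$, moving weight $q$ to coin 2 multiplies the regret by at least $1+cq/x$. It multiplies either information measure by at most $1+Cqx/\lambda$. Hence IDS plays only coin 1 once $x\le c'\sqrt\lambda$, and $x$ then stops moving.

One step reduces $x$ by a factor of at most 4, so $x\gtrsim\sqrt\lambda$ at all times. Since $\mathbb Ex=1/2$, we have $x\le3/4$ with probability at least $1/3$. The expected regret of every step is thus $\gtrsim\sqrt\lambda$, and the total is $\gtrsim\varepsilon^{-1/2}$.

In both problems, $O(\log(1/\varepsilon))$ plays of the relevant coin identify the best action with error probability at most $\varepsilon$. Committing to that action gives the bound on $\mathcal R^*$. ∎

## Appendix B: Derivations for two states

Write $x=b(1)$ and $V=\mathcal R^*$. The transition maps $x$ to $T_ax=\lambda_0(a)(1-x)+(1-\lambda_1(a))x$. Let $x'$ be the random posterior after the observation and before the transition. For concave $F$,

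$$
F-\mathsf P_aF=w_a^F+G_a^F,
$$

where

$$
w_a^F(x)=F(x)-\gamma F(T_ax),\qquad G_a^F(x)=\gamma[F(T_ax)-\mathbb EF(T_ax')]\ge0.
$$

### 1. The price of time

A concave Lipschitz function on $[0,1]$ can be written as $F=\ell+h$, where $\ell$ is affine, $\mu=-F''$ is a finite measure on $(0,1)$, and

$$
h(x)=\int\min\{x(1-v),(1-x)v\}\,\mu(dv). \tag{B1}
$$

Define $\phi_s^a(v)=\varepsilon v+\gamma\min\{v,\lambda_s(a)\}$ and

$$
B_a^\mu(x,v_0)=(1-x)\int_{v\le v_0}\phi_0^a(v)\,\mu(dv)+x\int_{v>v_0}\phi_1^a(1-v)\,\mu(dv).
$$

**Lemma B.1.** *If $\lambda_0(a)+\lambda_1(a)\le1$, then*

$$
0\le B_a^\mu(x,x)\le w_a^F(x)-(1-x)w_a^F(0)-x\,w_a^F(1)\le B_a^\mu(x,T_ax).
$$

*Proof.* The expression involving $w_a^F$ is linear in $F$ and vanishes for affine functions. The integrand of (B1) equals $x(1-v)-(x-v)_+$, and its contribution is

$$
\min\{x(1-v),(1-x)v\}-\gamma\min\{x(1-v-\lambda_1(a))_+,\ (1-x)(v-\lambda_0(a))_+\}.
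$$

The first minimum is attained by its second entry when $v\le x$, and by its first entry otherwise. Bounding the second minimum by the corresponding entry gives the lower bound, since $v-\gamma(v-\lambda_s(a))_+=\phi_s^a(v)$.

The second minimum is attained by its second entry when $v\le T_ax$, and by its first entry otherwise. Bounding the first minimum by the corresponding entry gives the upper bound. ∎

### 2. Proof of Theorem IV.1

Without feedback, (3) gives $w_a^V(0)=w_a^V(1)=0$. Lemma B.1 then gives $w_a^V\ge0$, so $w:=V-\mathsf P_-V\ge0$.

By assumption, $D_{-,y}=\sum_{y'}\rho(y|y')D_{+,y'}$ for a stochastic kernel $\rho$. Superadditivity gives $z:=\mathsf P_-V-\mathsf P_+V\ge0$.

For both actions, $V-\mathsf P_aV=w+zI_a$. By (3), this equals $\Delta_a$ for an optimal action. Lemma III.1 yields $\Delta_\pi\le A_\alpha(V-\mathsf P_\pi V)$, and (4) completes the proof. ∎

### 3. Proof of Theorem V.1

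Implicit constants depend only on $\eta$ and $M$. Put $\kappa=\log(1/\eta)$, so that $d(x,x')\le\kappa$. Moving $x$ by a distance $R$ changes each of $x$ and $1-x$ by a factor of at most $e^R$.

After one step, all beliefs lie in $J=[\lambda_0/M,1-\lambda_1/M]$. For $x\in J\cap(0,1)$, both $T_ax/x$ and $(1-T_ax)/(1-x)$ lie in $[1/2,1+M]$. Hence $d(x,T_ax)\le\log(2+2M)$. Set

$$
R=1+\kappa+\log(2+2M).
$$

Let $\chi_a=\sum_y[p(y|1,a)-p(y|0,a)]^2$. Bayes' rule and $-H''(x)=1/[x(1-x)]$ give

$$
\operatorname{Var}_a(x')\asymp x^2(1-x)^2\chi_a,\qquad I_a(x)\asymp x(1-x)\chi_a. \tag{B2}
$$

*Step 1: a smoothed regret function.* Write $V=\ell+h$ as in (B1). Obtain $\tilde\mu$ from $\mu$ by shifting the log-odds of each point by a uniform random amount in $[-2R,2R]$. The corresponding function (B1) satisfies $\tilde h\le e^{2R}h$.

Relabel the states so that $V(0)\le V(1)$, and put

$$
S=V(1)-V(0),\qquad E_0=\varepsilon V(0),\qquad E_1=\varepsilon V(1)+\gamma\lambda_1S.
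$$

For every action,

$$
\begin{aligned}
w_a^V(0)&=\varepsilon V(0)-\gamma\lambda_0(a)S-\gamma h(\lambda_0(a))\le E_0,\\
w_a^V(1)&=\varepsilon V(1)+\gamma\lambda_1(a)S-\gamma h(1-\lambda_1(a))\le E_1.
\end{aligned} \tag{B3}
$$

By (3), each left-hand side is nonnegative for some action. For fixed $s$, the points $\lambda_s(a)$ are either all zero or within distance $\log(2M)$ of one another. Also, (B1) gives $h(v)\le e^{d(v,v')}h(v')$. With $C_0=2Me^{2R}$, it follows that every action satisfies

$$
\gamma\lambda_0(a)S\le ME_0,\qquad\gamma\tilde h(\lambda_0(a))\le C_0E_0,\qquad\gamma\tilde h(1-\lambda_1(a))\le C_0E_1.
$$

Let $C_1=M(1+C_0)$ and define

$$
U=C_1\ell+(C_1M+C_0)V(0)+\tilde h.
$$

Then $0\le U\lesssim V$. Substituting the preceding inequalities gives $w_a^U(0)\ge C_1E_0\ge E_0$ and $w_a^U(1)\ge(C_1/M-C_0)E_1=E_1$. Lemma B.1 now shows that, for all $a$ and $x$,

$$
w_a^U(x)\ge w(x):=(1-x)E_0+xE_1+\min_{a'}B_{a'}^{\tilde\mu}(x,x)\ge0. \tag{B4}
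$$

*Step 2: the price of information.* Fix $x\in J\cap(0,1)$. Let $\mathcal N=\{v:d(v,x)\le R\}$ and $m=\mu(\mathcal N)$. On $\mathcal N$, the density of $\tilde\mu$ is at least $m/[4Rv(1-v)]\gtrsim m/[x(1-x)]$. The variable $T_ax'$ lies in $\mathcal N$ and has variance at least $\operatorname{Var}_a(x')/4$. By (B2),

$$
G_a^U(x)\gtrsim\gamma mI_a(x). \tag{B5}
$$

We use the Hardy–Littlewood inequality [16, Theorem 7.4]. For a finite measure $\nu$ on the line, the points $v$ such that $\nu((v-r,v+r))>2rt$ for some $r>0$ have total length at most $3\nu(\mathbb R)/t$.

Apply it to the restriction of $\mu$ to $\mathcal N$. The set $\{v:d(v,x)\le1\}$ has length $\asymp x(1-x)$, so it contains a point $\hat x$ outside the exceptional set for some $t\lesssim m/[x(1-x)]$. If $m=0$, take $\hat x=x$. Integrating the curvature from $\hat x$ gives

$$
0\le V(\hat x)+V'(\hat x)(v-\hat x)-V(v)\lesssim\frac{m(v-\hat x)^2}{x(1-x)}\qquad(v\in\mathcal N).
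$$

Put $\rho=\lambda_0(1-x)+\lambda_1x$. Then $|T_a\hat x-\hat x|\lesssim\rho\le2Mx(1-x)$. Taking $v=T_a\hat x'\in\mathcal N$ and averaging, we obtain

$$
G_a^V(\hat x)\lesssim\gamma m\,[I_a(x)+\rho]. \tag{B6}
$$

*Step 3: the remaining terms.* We claim that, for every action,

$$
B_a^\mu(\hat x,T_a\hat x)+\gamma m\rho\lesssim w(x). \tag{B7}
$$

Since $T_a\hat x\in\mathcal N$, the random shift moves any $v\le T_a\hat x$ below $x$ with probability at least $1/4$. It moves any $v>T_a\hat x$ above $x$ with probability at least $1/4$. The weights $\phi_0^a(v)$ and $\phi_1^a(1-v)$ change by a factor of at most $e^{2R}$ under the shift, and at most $M$ under a change of action. This bounds the first term.

Each $v\in\mathcal N$ is moved to either side of $x$ with probability at least $1/4$. Because $x\in J$, such a point has $\phi_0^a(v)\gtrsim\gamma\lambda_0$ and $\phi_1^a(1-v)\gtrsim\gamma\lambda_1$. This bounds the second term.

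*Step 4: conclusion.* Let $a$ be optimal at $\hat x$. Lemma B.1, (B3), (B6) and (B7) give

$$
\Delta_a(x)\lesssim\Delta_a(\hat x)=w_a^V(\hat x)+G_a^V(\hat x)\lesssim w(x)+\gamma mI_a(x).
$$

By Lemma III.1, (B4) and (B5),

$$
\Delta_\pi(x)\lesssim A_\alpha[w(x)+\gamma mI_\pi(x)]\lesssim A_\alpha(U-\mathsf P_\pi U)(x).
$$

The bound also holds at $x\in\{0,1\}$, where $\Delta_\pi=0$. By (4), $\mathcal R(\pi,\cdot)\lesssim A_\alpha U$ on $J$.

For any other prior, Lemma III.1 with $z=0$ bounds the regret of the first step by $A_\alpha\min_a\Delta_a\le A_\alpha V$. The later steps contribute $\lesssim A_\alpha\mathsf P_\pi U\le A_\alpha U$, by (B4). Since $U\lesssim V$, the theorem follows. ∎

## Appendix C: Derivation of the regret bound for any number of states

Rescale the rewards so that all gaps are at most 1. Choose $\eta\in(0,1/2]$ below all observation probabilities and all nonzero gaps, and put $\kappa=\log(1/\eta)$. Since $\eta/2\le\bar\Delta\le1$, Eq. (6) gives

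$$
u\le q\le4u/\eta. \tag{C1}
$$

We will choose first a large sweep length $k$, then a small price $\delta\in(0,1]$, and finally a small $c$. All three depend only on $p$ and $r$.

### 1. An agent who can buy information

A *split* of $b$ is a finite decomposition $b=\sum_zb_z$ with all $d(b,b_z)$ finite. Define $W$ by

$$
W(b)=\inf_{(b_z),(a_z)}\sum_z\Big[\delta|b_z|\,d(b,b_z)+\Delta_{a_z}(b_z)+\mathsf P_{a_z}W(b_z)\Big]. \tag{C2}
$$

The right-hand side is a monotone $\gamma$-contraction on bounded functions. The trivial split shows that its fixed point satisfies $0\le W\le\mathcal R^*$.

Call a finite family of positive functions $f_z$ on the states a *signal* if $\sum_zf_z=1$. Put $\omega(f_z)=\log(\max f_z/\min f_z)$. A signal gives the split $b_z=bf_z$, by entrywise multiplication, with $d(b,b_z)\le\omega(f_z)$. Every split arises in this way with equality: outside the support of $b$, copy the values of $f_z$ from one fixed state in the support.

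We may therefore take the infimum in (C2) over signals, with $\omega(f_z)$ in place of the distance. In this form the operator preserves concavity, so $W$ is concave.

Call $F$ *regular* if every split satisfies

$$
F(b)\le\sum_z\big[\delta|b_z|\,d(b,b_z)+F(b_z)\big]. \tag{C3}
$$

Composing splits and using the triangle inequality shows that $W$ is regular. Let $\mathsf P_\circ W(b)=\gamma W(bT)$ describe a step without observation. Nonnegative matrices do not increase $d$, so $\mathsf P_aW$ and $\mathsf P_\circ W$ are regular too. Consequently, for every action,

$$
\mathsf P_aW\le\mathsf P_\circ W\le\mathsf P_aW+\kappa\delta|b|,\qquad\mathsf P_\circ W\le W+\kappa\delta|b|. \tag{C4}
$$

The first inequality is superadditivity. The second is (C3) for $\mathsf P_\circ W$ and the split $b=\sum_ybD_{ay}$. For the third, apply (C3) to $\mathsf P_\circ W$ with any split in (C2), use the second inequality on each piece, and take the infimum.

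Let $\mathbf e_s$ be the belief concentrated on $s$, and put

$$
\ell(b)=\sum_sb(s)W(\mathbf e_s),\qquad h=W-\ell.
$$

The function $h$ is regular, nonnegative and superadditive. In particular, it is nondecreasing in each coordinate. Since $W(\mathbf e_s)=\gamma W(\mathbf e_sT)$, we also have

$$
\gamma\ell(bT)\le\ell(b). \tag{C5}
$$

**Lemma C.1.** *We have $h(b)\le\delta L|b|$, where $L=10+\log n+3\log(1/(\delta\varepsilon^2))$.*

*Proof.* We first show that, for $0<\zeta<1$ and nonnegative $b,b'$,

$$
W(b+b')\le W(b)+\frac{6\sqrt\zeta}{\varepsilon^2}|b|+\frac4{\zeta\varepsilon^2}|b'|. \tag{C6}
$$

We use induction along value iteration for (C2), started at zero. All iterates are at most $1/\varepsilon$ per unit mass, which settles the case $b=0$.

Otherwise, take an arbitrarily near-optimal signal for $b$, of total cost at most $2|b|/\varepsilon$. Call $z$ expensive if $\delta\omega(f_z)>1/(\zeta\varepsilon)$. The expensive outcomes have total mass at most $2\zeta|b|$ under $b$.

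For $b+b'$, keep the other outcomes and their actions, with likelihoods $(1-\zeta)f_z$. On these outcomes, $b'$ adds an immediate cost of at most $2|b'|/(\zeta\varepsilon)$. Merge everything else into one outcome. Its likelihood is at least $\zeta$, its mass is at most $3\zeta|b|+|b'|$, and its total cost per unit mass is at most $\log(1/\zeta)+1/\varepsilon\le2/(\sqrt\zeta\,\varepsilon)$.

Together, these costs are at most $\varepsilon$ times the error term in (C6). The induction hypothesis adds at most $\gamma$ times that term. This proves (C6).

Now let $|b|=1$, $\zeta=(\delta\varepsilon^2)^2$ and $\xi=(\delta\varepsilon^2)^3$. Split $b$ into the pieces $(1-\xi)b(s)\mathbf e_s+\xi b/n$. Equations (C3) and (C6) give $W(b)\le\delta\log(n/\xi)+\ell(b)+10\delta$. ∎

### 2. A sweep with the state frozen

For the observations $\mathbf y=(y_0,\dots,y_{k-1})$ of a sweep, let $\mathcal L_s(\mathbf y)=\prod_tp(y_t|s,a_t)$. Let $D_{\mathbf y}$ be the diagonal matrix with these entries. Each pair of states is separated by some action, so there is $c_0>0$ such that

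$$
\sum_{\mathbf y}\sqrt{\mathcal L_s\mathcal L_{s'}}\le e^{-2c_0k}\qquad(s\ne s').
$$

Put $N=c_0k$. The maximum likelihood estimate of a frozen state then has error probability at most $ne^{-2N}$.

**Lemma C.2.** *Let $k$ be large enough and $\delta\le\eta/(2\kappa)$. At every belief,*

$$
W-\mathsf P_gW\ge-\frac{\kappa\delta}\eta u. \tag{C7}
$$

*Moreover, at least one of the following holds:*

$$
\text{(A)}\quad W-\mathsf P_gW\ge\Big(\frac{e^{-N}}4-\frac{\kappa\delta}\eta\Big)u,
\qquad\quad
\text{(B)}\quad\sum_{\mathbf y}W(bD_{\mathbf y})\le W(b)-\frac{\delta N}8.
$$

*Proof.* Take a minimizing sequence in (C2), and write $o(1)$ for its error. Put $d_z=d(b,b_z)=\omega(f_z)$ and $E=\sum_z\Delta_{a_z}(b_z)$. Regularity of $\mathsf P_gW$ and (C4) give

$$
\mathsf P_gW(b)\le W(b)-E+\kappa\delta\sum_{z:\,a_z\ne g}|b_z|+o(1).
$$

Best actions are unique, so $a_z\ne g$ implies $\eta|b_z|\le\Delta_{a_z}(b_z)+\Delta_g(b_z)$. The last sum is therefore at most $(E+u)/\eta$, and

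$$
W-\mathsf P_gW\ge E/2-\kappa\delta u/\eta-o(1).
$$

This proves (C7).

Next, $b_z\ge|b_z|e^{-d_z}b$ implies $E\ge u\sum_z|b_z|e^{-d_z}$. If the pieces with $d_z<N$ have mass at least $1/2$ along a subsequence, (A) follows. We may thus assume that the pieces with $d_z\ge N$ have mass at least $1/2$.

Put $\tau=e^{-N}$, $m_z=\max f_z$ and $\vartheta=\tau\sum_zm_z\le n\tau$. Consider the blurred signal and its split,

$$
\tilde f_z=\frac{f_z+\tau m_z}{1+\vartheta},\qquad\tilde b_z=\frac{b_z+\tau m_zb}{1+\vartheta}.
$$

We have $d(\tilde b_z,b)\le N+\log2$ and

$$
d(\tilde b_z,b_z)=\log\frac{1+\tau e^{d_z}}{1+\tau}.
$$

The latter is at most $d_z$, and it is at most $d_z-N+\log2$ when $d_z\ge N$.

Apply (C3) to the two pieces of each $\tilde b_z$. Since $\sum_z[\delta|b_z|d_z+W(b_z)]\le W(b)+o(1)$, we obtain

$$
(1+\vartheta)\Big[\sum_zW(\tilde b_z)-W(b)\Big]\le-\frac\delta2(N-\log2)+n\tau\delta(N+\log2)+o(1).
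$$

For large $k$, this gives $\sum_zW(\tilde b_z)\le W(b)-\delta N/8+o(1)$.

It remains to simulate the blurred signal from $\mathbf y$. Let $\Gamma(s,i)$ be the probability that the estimate is $i$ when the frozen state is $s$. In the maximum row sum norm, $\|\Gamma-\mathrm{Id}\|\le2n\tau^2$. For large $k$, therefore,

$$
\|\Gamma^{-1}-\mathrm{Id}\|\le4n\tau^2\le\frac\tau{1+\tau}\le\frac{\min\tilde f_z}{\max\tilde f_z}.
$$

The vectors $\Gamma^{-1}\tilde f_z$ are thus nonnegative, and they sum to the constant vector 1. They define a kernel $\rho$, acting on the estimate, with $\tilde b_z=\sum_{\mathbf y}\rho(z|\mathbf y)\,bD_{\mathbf y}$. Superadditivity gives $\sum_{\mathbf y}W(bD_{\mathbf y})\le\sum_zW(\tilde b_z)$, which proves (B). ∎

### 3. A sweep with the state moving

Assume $\lambda\le1/2$. Let $\mathsf m(s,s')$ be the largest probability of a single finite trajectory from $s$ to $s'$, with $\mathsf m(s,s)=1$. It is attained by a trajectory without loops, so

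$$
\mathsf m(s,j)\,\mathsf m(j,s')\le\mathsf m(s,s'),\qquad2^{-n}\mathsf m\le T^n\le n^n\mathsf m.
$$

Call $b$ *settled* if $b(s)\,\mathsf m(s,j)\le C_2\,b(j)$ for all $s,j$, where $C_2=(2n/\eta)^n$. Every belief reached after at least $n$ steps is proportional to a vector between $\eta^nb'T^n$ and $b'T^n$, for some belief $b'$. The preceding inequalities show that it is settled.

The unnormalized belief after a real sweep, and the corresponding discounted expectation, are

$$
\psi_{\mathbf y}=bD_{a_0y_0}T\cdots D_{a_{k-1}y_{k-1}}T,\qquad\mathsf P_{\rm sw}W(b)=\gamma^k\sum_{\mathbf y}W(\psi_{\mathbf y}).
$$

**Lemma C.3.** *There is a constant $C_3$, independent of $k$ and $\delta$, with the following property. Given $k$ and $\delta$, let $c$ be small enough. If $\lambda\le c$ and $\lambda\log(1/\varepsilon)\le c$, then every settled belief satisfies*

$$
\mathsf P_{\rm sw}W(b)\le\sum_{\mathbf y}W(bD_{\mathbf y})+C_3\delta\sqrt k.
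$$

*Proof.* The case $\lambda=0$ is immediate. Otherwise we compare $\psi_{\mathbf y}$ with $\varphi_{\mathbf y}=bD_{\mathbf y}T^n$.

Under a frozen state $i$, the variables $\log p(y_t|j,a_t)$ are independent and bounded. Their means are periodic in $t$, with an average that we call $-H_{ij}$. Define

$$
\Omega_i(\mathbf y)=\max_j\ \max_{0\le t_1\le t_2<k}\Big|\sum_{t=t_1}^{t_2}\big[\log p(y_t|j,a_t)+H_{ij}\big]\Big|.
$$

Doob's $L^2$ maximal inequality gives $\mathbb E_i\Omega_i=O(\sqrt k)$.

The entry $\psi_{\mathbf y}(s')$ is a sum of terms $b(\sigma_0)P(\sigma)\mathcal L_\sigma(\mathbf y)$ over trajectories $\sigma=(\sigma_0,\dots,\sigma_k)$ ending at $s'$. Here $P(\sigma)$ is the product of the transition probabilities, and $\mathcal L_\sigma$ is the likelihood. If $\sigma$ visits $j$, then, since $b$ is settled,

$$
b(\sigma_0)P(\sigma)\mathcal L_j\le C_2\,b(j)\,\mathsf m(j,s')\mathcal L_j\le2^nC_2\,\varphi_{\mathbf y}(s'). \tag{C8}
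$$

There are at most $n(nk+1)^n$ trajectories with fewer than $n$ jumps. For each, choose the visited state $j$ that minimizes $H_{ij}$. Summing over its at most $n$ constant segments gives $\mathcal L_\sigma\le e^{(n+1)\Omega_i}\mathcal L_j$.

Every other trajectory contains a loop with a jump, so $P(\sigma)\le\lambda\,\mathsf m(\sigma_0,s')$. For these, (C8) holds with $j=\sigma_0$ and an extra factor $\lambda$, while $\mathcal L_\sigma\le\eta^{-k}\mathcal L_j$. There are at most $n^{k+1}$ of them. Taking $c\le\eta^kn^{-k-1}$, we conclude that

$$
\psi_{\mathbf y}\le Z_{\mathbf y}\varphi_{\mathbf y},\qquad Z_{\mathbf y}=2^nC_2\Big[n(nk+1)^ne^{(n+1)\min_i\Omega_i}+1\Big].
$$

Since $|\varphi_{\mathbf y}|=\sum_ib(i)\mathcal L_i(\mathbf y)$, it follows that

$$
\sum_{\mathbf y}|\varphi_{\mathbf y}|\log(1+Z_{\mathbf y})=O(\sqrt k). \tag{C9}
$$

Put $\xi_{\mathbf y}=(\psi_{\mathbf y}-\varphi_{\mathbf y})_+$. The trajectories with a jump have total probability at most $k\lambda$. Those without a jump contribute at most $bD_{\mathbf y}$ to $\psi_{\mathbf y}$, whereas $\varphi_{\mathbf y}\ge(1-n\lambda)bD_{\mathbf y}$. Hence $\sum_{\mathbf y}|\xi_{\mathbf y}|\le(k+n)\lambda$.

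Dropping the index $\mathbf y$, split $\varphi+\xi$ into $(1-\lambda)\varphi$ and $\lambda\varphi+\xi$. Their distances from $\varphi+\xi$ are at most $\log(1+Z)$ and $\log(1/\lambda)$. Monotonicity, regularity and Lemma C.1 give

$$
h(\psi)\le h(\varphi+\xi)\le h(\varphi)+\delta|\varphi|\log(1+Z)+\delta(\lambda|\varphi|+|\xi|)\,[\log(1/\lambda)+L].
$$

The last terms sum to at most $\delta(k+n+1)\lambda[\log(1/\lambda)+L]$, which is at most $\delta$ for small $c$. By (C9),

$$
\sum_{\mathbf y}h(\psi_{\mathbf y})\le\sum_{\mathbf y}h(\varphi_{\mathbf y})+O(\delta\sqrt k).
$$

We may take $k\ge n$, so that (C5) gives $\gamma^k\ell(bT^k)\le\gamma^n\ell(bT^n)$. Adding the linear parts yields

$$
\mathsf P_{\rm sw}W(b)\le\gamma^n\sum_{\mathbf y}W(bD_{\mathbf y}T^n)+O(\delta\sqrt k).
$$

Applying the last inequality of (C4) $n$ times completes the proof. ∎

### 4. Proof of Theorem VI.1

Choose $k$ large enough for the preceding lemmas and such that

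$$
c_0k/8-C_3\sqrt k\ge1+\kappa/\eta.
$$

Choose $\delta$ such that

$$
\delta\,[1+(1+4k)\kappa/\eta]\le e^{-N}/4.
$$

Finally, choose $c\le1/2$ as in Lemma C.3. Write $\pi=\mathrm{IDS}_k$ and $\mathsf P_\pi=(1-q)\mathsf P_g+q\mathsf P_{\rm sw}$. From now on, $C$ may depend on all these constants.

*Case (a).* Superadditivity and (C4) give

$$
\mathsf P_{\rm sw}W(b)\le\gamma^kW(bT^k)\le\mathsf P_gW(b)+k\kappa\delta.
$$

Together with (C1) and (C7), this shows that $W-\mathsf P_\pi W\ge-u$ at every belief. Under alternative (A), it gives $W-\mathsf P_\pi W\ge\delta u$. Under alternative (B), if $b$ is settled, Lemma C.3 and $q\ge u$ give

$$
W-\mathsf P_\pi W\ge-\frac{\kappa\delta}\eta u+q\delta\Big(\frac N8-C_3\sqrt k\Big)\ge\delta u.
$$

Thus $W-\mathsf P_\pi W\ge\delta u$ at every decision time $t_i\ge n$. Telescoping over the decision times, and using concavity of $u(\cdot)=\min_a\Delta_a(\cdot)$ for the early ones, we obtain

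$$
\delta\,\mathbb E\sum_i\gamma^{t_i}u(b_{t_i})\le W(b)+2\sum_{t<n}\gamma^tu(bT^t).
$$

Under any policy, $b_t\ge\eta^tbT^t$. The last sum is therefore at most $\min\{n,\eta^{-n}\mathcal R^*(b)\}$. The expected regret between consecutive decisions is at most $u+qk\le(1+4k/\eta)u$. Hence

$$
\mathcal R(\pi,b)\le C\big[W(b)+\min\{1,\mathcal R^*(b)\}\big]. \tag{C10}
$$

Since $W\le\mathcal R^*$, case (a) follows.

*Longer horizons.* Suppose that $0<\lambda\le c$ and $\varepsilon<\varepsilon_0:=e^{-c/\lambda}$. Construct $W$, $\ell$ and $h$ with the discount factor $\gamma_0=1-\varepsilon_0$. Lemma C.1 gives $h\le C/\lambda$. The policy does not depend on the discount factor, so (C10) applies to it at $\gamma_0$.

Let $x_t$ be the expected regret of $\pi$ at time $t$, and let $X_t=\sum_{j\ge0}\gamma_0^jx_{t+j}$. Define $x_t^*$ and $X_t^*$ in the same way for a policy that is optimal at $\gamma$.

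The first decision time at or after $t$ is known at time $t$, and it is at most $t+k$. Applying (C10) there, and then (C5), gives

$$
X_t\le C\,[\ell(bT^t)+1/\lambda]\le C\,[X_t^*+1/\lambda].
$$

For the second inequality, note that $s_t$ has law $bT^t$ under every policy. Given $s_t=s$ and the past, any policy has a $\gamma_0$-discounted future regret of at least $W(\mathbf e_s)$.

Now apply to both policies the identity

$$
\sum_{t\ge0}\gamma^tx_t=X_0+(\gamma-\gamma_0)\sum_{t\ge0}\gamma^tX_{t+1}.
$$

It yields

$$
\mathcal R(\pi,b)\le C\mathcal R^*(b)+\frac{2C\varepsilon_0}{\lambda\varepsilon}\le C'\Big[\mathcal R^*(b)+\frac{e^{-c/(2\lambda)}}\varepsilon\Big].
$$

If $\lambda>c$, the same bound follows from $\mathcal R\le1/\varepsilon$. Replacing $c$ by $c/2$ proves (7) and preserves case (a).

*Case (b).* If all states have the same best action, then $u=q=0$ and the regret vanishes. Otherwise, the assumption gives $T^n\ge2^{-n}e^{-c/\lambda}$ entrywise. From time $n$ on, every belief under every policy then has $u\ge\eta(\eta/2)^ne^{-c/\lambda}$. Outside case (a) we have $\gamma\ge1-1/e$, so $e^{-c/\lambda}/\varepsilon\le C\mathcal R^*(b)$. The second term of (7) is absorbed by the first. ∎
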